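\documentclass[onecolumn,a4paper,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{discussion}{Discussion}

\begin{document}

\title{A Short Proof of the Decoding Condition for Non-Binary Zigzag Cycle Codes over MBIOS Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Nozaki, Kasai and Sakaniwa that characterizes successful belief propagation decoding of a non-binary zigzag cycle code over a memoryless binary-input output-symmetric (MBIOS) channel. The decoder uses the parallel schedule and breaks ties independently at random. When the condition is violated, the maximum of a sequence of partial sums locates a wrong or tied decision that moves around the cycle by one node per iteration. This one observation replaces both the limit computation and the separate analysis of equality in the original proof. We also correct a misprint in the statement of the condition.
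\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes are due to Gallager \cite{Gal}, and their belief propagation (BP) decoding over $\mathbb{F}_{2^m}$ was studied by Davey and MacKay \cite{DM}. Good non-binary codes often have many variable nodes of degree two. Cycles through such nodes, called zigzag cycles, are a source of error floors. Poulliat et al.\ \cite{PFD} chose the edge labels so that short cycles support no nonzero codeword.

Nozaki, Kasai and Sakaniwa \cite{NKS} showed that the labels affect BP decoding in a finer way. Their main theorem \cite[Theorem~1]{NKS} concerns the code defined by a single zigzag cycle. If finitely many explicit inequalities hold, every symbol is eventually correct, and otherwise no symbol is. Their label design and their error floor bound rest on this theorem, and they later studied labels in the general linear group \cite{NKS2}. BP on a single cycle had been analyzed by Weiss \cite{Wei} and by Aji et al.\ \cite{AHM}. The convergence theorem for strictly positive kernels in \cite{AHM} does not apply here, since a check node of degree two acts as a permutation.

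The proof in \cite{NKS} starts from a product formula for the beliefs. It derives a recursion over a full period of the messages, writes the normalized belief along each residue class of iterations as a fraction with terms grouped by cosets, and takes the limit. This settles the two strict cases. The case of equality needs a further identity for the product of the beliefs at two successive iterations.

In this paper, we keep only the first step, which is an instance of Wiberg's computation tree \cite{Wib} and which we rederive in logarithmic form. It expresses a decision as the sum of a periodic sequence over a window. If the sum over one period is positive, long windows are positive. If it is not, every window that starts just after the largest partial sum is nonpositive, and the centers of these windows visit all the nodes. No normalized belief is evaluated, and equality is not a special case. Starting at an extreme partial sum is the classical device of the cycle lemma \cite{DMo,Spi}, also known from the puzzle of gas stations on a circular road. Our contribution is its use in this proof.

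The paper has the following plan. Section~\ref{sec:pre} fixes the channel and the decoder. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:ef} deduces the error probability of an isolated cycle, which is the quantity used in the error floor analysis of \cite{NKS}. All references to statements and proofs in \cite{NKS} are to the arXiv version.

\section{Preliminaries}\label{sec:pre}

\subsection{Code and Channel Model}
Let $\alpha$ be a primitive element of $\mathbb{F}_{2^m}$. The {\it zigzag cycle code} of length $s$ has $s$ variable nodes and $s$ check nodes, which we index by integers modulo $s$. Check node $k$ is joined to variable nodes $k$ and $k+1$ by edges with nonzero labels $h_{k,k}$ and $h_{k,k+1}$. (For $s=1$ these are two distinct parallel edges.) It imposes the constraint
\[
 x_k=\gamma_k x_{k+1},\qquad \gamma_k:=h_{k,k}^{-1}h_{k,k+1}.
\]
The {\it cycle parameter} is $\beta:=\gamma_1\gamma_2\cdots\gamma_s$.

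Each symbol $x$ is sent as its $m$ coordinates $b_1(x),\dots,b_m(x)$ in a fixed basis over $\mathbb{F}_2$. The bits pass through a memoryless channel with $p(y\mid 0)=p(-y\mid 1)$, that is, an MBIOS channel. If $y_{k,1},\dots,y_{k,m}$ are the outputs for symbol $k$, its initial message is
\[
 C_k(x):=\prod_{i=1}^m p\bigl(y_{k,i}\mid b_i(x)\bigr).
\]

\subsection{BP Decoder for Zigzag Cycle Codes}
Messages are probability vectors indexed by $\mathbb{F}_{2^m}$. At iteration $\ell\ge0$, variable node $v$ sends $\Psi_{v,c}^{(\ell)}$ to check node $c$ and receives $\Phi_{c,v}^{(\ell)}$ from it. Since all nodes have degree two, the decoder of \cite{DM,NKS} takes the following form.

\subsubsection{Initialization}
Every $\Phi_{c,v}^{(0)}$ is uniform.

\subsubsection{Iteration}
A variable node multiplies componentwise, and a check node permutes the entries:
\begin{align}
 \Psi_{k,k}^{(\ell)}&\propto C_k\,\Phi_{k-1,k}^{(\ell)}, &
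 \Psi_{k,k-1}^{(\ell)}&\propto C_k\,\Phi_{k,k}^{(\ell)}, \label{eq:var}\\
 \Phi_{k,k+1}^{(\ell+1)}(x)&=\Psi_{k,k}^{(\ell)}(\gamma_kx), &
 \Phi_{k,k}^{(\ell+1)}(\gamma_kx)&=\Psi_{k+1,k}^{(\ell)}(x). \label{eq:chk}
\end{align}

\subsubsection{Decision}
The output $\hat{x}_v^{(\ell)}$ is a maximizer of the belief
\[
 D_v^{(\ell)}\propto C_v\,\Phi_{v-1,v}^{(\ell)}\,\Phi_{v,v}^{(\ell)}.
\]
If there are several maximizers, one is drawn uniformly, independently at each iteration.

\subsection{All-Zero Assumption and Defining Failure}
As in \cite{NKS}, the transmitted codeword is zero. Then $C_k(0)>0$ for all $k$ almost surely, so every message is positive at $0$. Other entries may vanish, as on the erasure channel, and we put $\log(c/0):=+\infty$ for $c>0$. Symbol $v$ is {\it eventually correct} if $\hat{x}_v^{(\ell)}=0$ for all sufficiently large $\ell$. The symbol error rate is the expected fraction of symbols that are not eventually correct.

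\section{Condition for Successful Decoding over MBIOS Channel}\label{sec:main}
Let $\sigma$ be the multiplicative order of $\beta$. Following \cite{NKS}, define
\[
 A_\beta:=\Bigl\{\alpha^j \Bigm| 0\le j<\frac{2^m-1}{\sigma}\Bigr\},\qquad
 B(x):=\prod_{t=0}^{\sigma-1}\prod_{k=1}^{s}C_k\Bigl(\beta^t x\prod_{j=k}^{s}\gamma_j\Bigr).
\]
The set $A_\beta$ contains one element of each coset of the subgroup generated by $\beta$, and $B(0)=\prod_{k=1}^s C_k(0)^\sigma$. The next theorem is \cite[Theorem~1]{NKS}, with the misprint described in Discussion~\ref{dis:misprint} corrected.

\begin{theorem}\label{the:1}
Consider a zigzag cycle code over $\mathbb{F}_{2^m}$ and a channel output with $C_k(0)>0$ for all $k$. With probability one over the tie-breaking, the following hold under BP decoding.
\begin{enumerate}
\item[(i)] Every symbol is eventually correct if and only if $B(0)>B(x)$ for all $x\in A_\beta$.
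\item[(ii)] No symbol is eventually correct if and only if $B(0)\le B(x)$ for some $x\in A_\beta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The two conditions are complementary, so it is enough to prove the two ``if'' statements.

Call a sequence $(x_k)_{k\in\mathbb{Z}}$ of nonzero field elements a {\it track} if $x_k=\gamma_kx_{k+1}$ for all $k$. Any nonzero value at any position lies on exactly one track. Since $x_{k-s}=\beta x_k$, the sequence
\[
 z_k:=\log\frac{C_k(0)}{C_k(x_k)}\in(-\infty,+\infty]
\]
has period $s\sigma$. Its sum over one period is $S=\log\bigl(B(0)/B(x_{s+1})\bigr)$. As $B(\beta x)=B(x)$, the condition in (i) says that $S>0$ on every track.

Fix a track, and measure each message to or from variable node $k$ by the log-ratio of its entries at $0$ and $x_k$. This number starts at zero, variable node $k$ adds $z_k$ to it by \eqref{eq:var}, and a check node passes it on unchanged by \eqref{eq:chk}. So at iteration $\ell$ a node has collected $\ell$ terms from each side:
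\begin{equation}
 \log\frac{D_v^{(\ell)}(0)}{D_v^{(\ell)}(x_v)}=z_{v-\ell}+\dots+z_{v+\ell}
 \qquad(v\in\mathbb{Z},\ \ell\ge0). \label{eq:window}
\end{equation}

If $S>0$, this sum tends to $+\infty$, because it consists of a growing number of full periods and fewer than $s\sigma$ other terms. If that holds on each of the finitely many tracks, then $0$ is eventually the unique maximizer at every node. This proves (i).

If $S\le0$ on some track, the partial sums $F_j:=z_1+\dots+z_j$, $j\ge0$, are finite and satisfy $F_{j+s\sigma}\le F_j$. Hence they have a largest value $F_a$. For every $\ell$, the sum \eqref{eq:window} at node $v=a+1+\ell$ equals
\begin{equation}
 F_{a+2\ell+1}-F_a\le0, \label{eq:max}
\end{equation}
so this node errs at iteration $\ell$ with probability at least $1/2$. Each node takes this role once every $s$ iterations. Ties are broken independently, so each node errs infinitely often with probability one. This proves (ii).
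\end{IEEEproof}

\begin{discussion}
Eq.~\eqref{eq:max} explains why the symbols fail together: one wrong or tied decision circulates forever. It also gives slightly more than (ii). Each symbol is wrong or tied at least once in any $s$ consecutive iterations, from the first iteration on and however large $\sigma$ is.
\end{discussion}

\begin{discussion}\label{dis:misprint}
The function $B$ above is the one used in the proof in \cite{NKS}. The statement printed there has $\prod_{j=1}^{k-1}\gamma_j$ in place of $\prod_{j=k}^{s}\gamma_j=\beta\prod_{j=1}^{k-1}\gamma_j^{-1}$. The factor $\beta$ is absorbed by the product over $t$, so the printed condition becomes ours when each $\gamma_j$ is inverted.

The inversion is needed. Take $\mathbb{F}_4$ with basis $(1,\alpha)$ and $s=2$, and let both checks read $x_1+\alpha x_2=0$. Then $\gamma_1=\alpha$, $\gamma_2=\alpha^{-1}$ and $\beta=1$. Let the bit log-likelihood ratios be $(3,-1)$ for the first symbol and $(-1,3)$ for the second. The printed condition compares $(0,0)$ with $(x,\alpha x)$ for $x=1,\alpha,\alpha^2$. The log-ratios are $6,1,1$, so it predicts success. But the track with $(x_1,x_2)=(\alpha,1)$ has $z_k=-1$ for all $k$, and by \eqref{eq:window} both symbols are wrong at every iteration.
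\end{discussion}

\section{Relation to Error Floors}\label{sec:ef}
Let
\[
 Z_{k,i}:=\log\frac{p(y_{k,i}\mid0)}{p(y_{k,i}\mid1)},\qquad
 Z:=\sum_{k=1}^s\sum_{i=1}^m Z_{k,i}.
\]
Adding up the period sums of all the tracks gives Corollaries~1 and~2 of \cite{NKS} at once.

\begin{corollary}\label{cor:1}
In the setting of Theorem~\ref{the:1}, if $Z\le0$, then almost surely no symbol is eventually correct, whatever the value of $\beta$. If $Z>0$ and $\sigma=2^m-1$, then every symbol is eventually correct. Hence the symbol error rate of a zigzag cycle code is at least $\Pr(Z\le0)$, with equality when $\beta$ is primitive.
\end{corollary}

\begin{IEEEproof}
On any track, $z_k$ is the sum of the $Z_{k,i}$ with $b_i(x_k)=1$. As the track varies, $x_k$ takes each nonzero value once, and $2^{m-1}$ of these values have $b_i(x_k)=1$. So the period sums $S$ of the $2^m-1$ tracks add up to $\sigma2^{m-1}Z$. If $Z\le0$, one of them is nonpositive. If $\sigma=2^m-1$, there is a single coset, so they are all equal and have the sign of $Z$. Now apply Theorem~\ref{the:1}.
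\end{IEEEproof}

\begin{discussion}
The ensemble bound \cite[Theorem~2]{NKS} uses the decoding condition only through Corollary~\ref{cor:1}. Its other steps are to count the zigzag cycles in an expurgated ensemble and to treat each of them as an isolated code. We do not reprove those steps, and our results concern isolated cycles only.
\end{discussion}

\section{Conclusion}
We have reproved the decoding condition of Nozaki, Kasai and Sakaniwa for zigzag cycle codes of every length, over every field $\mathbb{F}_{2^m}$ and for every cycle parameter, including the case of equality. Success follows from the growth of a periodic sum, and failure from the existence of a largest partial sum.

\end{document}
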